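\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\hx}{\hat x}
\newcommand{\dH}{\mathrm{d_H}}

\begin{document}
\title{On the Exact Threshold of Glauber Dynamics\\ for Compressed Sensing of Binary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glauber dynamics has been proposed as a low-complexity decoder for unsourced random access, where a binary vector $x$ of length $M$ and weight about $k\ll M$ must be recovered from $n$ measurements $y=Ax+\sigma z$. For Gaussian $A$, we determine exactly how many measurements this decoder needs when it starts from zero and runs for nearly linear time. The threshold has a closed form, and the transition is all-or-nothing. When the dynamics targets the true posterior, the threshold is more than twice that of approximate message passing (AMP) at every noise level, and tends to $8k\ln(M/k)$, four times that of AMP, as the noise vanishes. Running the same dynamics with a suitably inflated noise variance makes the gap arbitrarily small. We also prove that with a sparse LDPC sensing matrix, twice the AMP threshold suffices for the posterior dynamics. For this decoder, sparse matrices are therefore strictly better than Gaussian ones.
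\end{abstract}

\section{Introduction}

In unsourced random access~\cite{Pol}, about $k$ active users pick columns of a common codebook $A\in\mathbb{R}^{n\times M}$, and the receiver observes their noisy sum. Decoding is thus compressed sensing of a sparse binary vector. The benchmark decoder is AMP with a Gaussian matrix~\cite{FJC}, and the number of measurements it needs is known exactly, to leading order~\cite{RXZ,Tak}.

Romanov and Ordentlich~\cite{RO} proposed to decode by Glauber dynamics on the posterior, with $A$ drawn from Gallager's LDPC ensemble. In their experiments this matched AMP at moderate loads. At a higher load, the dynamics started from zero got stuck far from the signal, while AMP did well. Their mixing bound applies only at noise levels where recovery is impossible, and they asked for an analysis that accounts for the sparsity and the starting point. The underlying question is whether Glauber dynamics is as good a decoder as AMP and, if it is not, how much it loses.

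Earlier results answer this up to unspecified constants. Local search and Metropolis chains succeed with order $k\ln M$ measurements~\cite{GZ,YWJ}. The closest work is that of Chen, Sheehan and Zadik~\cite{CSZ}. They show that a low-temperature Metropolis chain succeeds when $n\ge Ck\ln(M/k)$, and, for $k=o(M^{1/3})$, that it meets a bottleneck when $n=o(k\ln(M/k))$. At that resolution the chain cannot be told apart from AMP.

Statistical physics predicts a difference. A posterior chain should fall into marginally stable glassy states, and so fail where message passing succeeds~\cite{AFUZ,SM,AR}. Changing the temperature should help~\cite{AFF}. Rigorous results of this kind for planted clique and tensor PCA~\cite{CMZ,BGJ,DS} concern polynomial factors in the signal strength. We know of no earlier result that finds the constant for a Markov chain in binary compressed sensing.

In this paper we find that constant for Gaussian matrices. We do so at every noise level at which recovery is possible, and for a range of temperatures that starts at the posterior one. The proof identifies the glassy state that the dynamics reaches, and decides whether it escapes. Locating a threshold through the stability of such a state is an idea used heuristically in~\cite{SM} for a spherical model. We then turn to the LDPC matrices of~\cite{RO}, and show that they support a strictly larger load.

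Section~\ref{sec:main} gives the model, the results and the main lemmas. Section~\ref{sec:ura} compares the resulting schemes, and Section~\ref{sec:conc} discusses what remains open. All proofs are in the appendix.

\section{Glauber Dynamics for Compressed Sensing of Binary Signals}\label{sec:main}

Let $y=Ax+\sigma z$, where $z\sim\mathcal N(0,I_n)$ and $x_1,\dots,x_M$ are i.i.d.\ Bernoulli$(k/M)$. A column $a_j$ of $A$ is \emph{true} if $x_j=1$, and \emph{false} otherwise. The decoder is Algorithm~1 of~\cite{RO}. It starts at $x^{(0)}=0$. At each step it visits a uniformly random coordinate, and resamples it from its conditional law under
\begin{equation}\label{eq:gibbs}
\Pi(\hx)\propto\exp\Big\{-\frac{\|y-A\hx\|^2}{2\ts^2}+\lambda\|\hx\|_1\Big\},\qquad \lambda=\ln\frac{k}{M-k},\qquad \hx\in\{0,1\}^M .
\end{equation}
For $\ts=\sigma$ this is the posterior. Taking $\ts>\sigma$ is the annealing mentioned in~\cite{RO}. Column $j$ is \emph{on} if $\hx_j=1$, and a \emph{sweep} is $M$ steps.

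Put $L=\ln(M/k)$. We let $M\to\infty$ with $k\gg\ln M$ and $L\gg\ln\ln M$. This covers $k=M^{\alpha}$ for every $0<\alpha<1$. With $E_m$ the mean energy of a column, we assume that
\begin{equation}\label{eq:regime}
\frac{2kL}{n}\to\mu>0,\qquad \frac{2L\sigma^2}{E_m}\to b,\qquad \frac{2L\ts^2}{E_m}\to\beta,\qquad 0\le b\le\beta,\quad 0<\beta<1 .
\end{equation}
Thus $\mu$ is the load, $b$ the noise level and $\beta$ the temperature. For $b>1$, recovery is impossible even with orthogonal columns. Define
\[
v=b+\mu,\qquad \tau=\frac{1+\beta}{2},\qquad \delta=1-\tau .
\]
In these terms the AMP threshold is $v=1$~\cite{RXZ}. For random quantities, $o(\cdot)$ is meant in probability, and w.h.p.\ means with probability tending to one. Hamming distance is denoted by $\dH$.

\subsection{Gaussian sensing matrices}

\begin{Theorem}\label{thm:main}
Let $A$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and assume \eqref{eq:regime}.
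\begin{enumerate}
\item[(a)] If $b+\mu<\tau^{1/\tau}$, then $\dH(x^{(T)},x)=o(k)$ for every $T$ with $M\ll T\le M^2$.
\item[(b)] If $b+\mu>\tau^{1/\tau}$, then there is $c>0$ such that only $o(k)$ true columns are ever on during the first $M(M/k)^c$ steps.
\end{enumerate}
\end{Theorem}

Both parts cover the running time $T=\Theta(M\log M)$ used in~\cite{RO}. For $k=M^\alpha$, the failure lasts for $M^{1+\Omega(1)}$ steps.

We now explain the formula and state the lemmas behind it. Put $\omega=2L/n$. The \emph{mass} of a set of columns is $\omega$ times its size, so the true columns have mass about $\mu$. For $w\in\mathbb R^n$ let $V(w)=\omega\|w\|^2$, so that $V(y)=v+o(1)$. At a state $\hx$ with residual $r=y-A\hx$, the \emph{field} of column $j$ is $g_j=a_j\cdot r+\hx_j\|a_j\|^2$. Roughly, a visit turns $j$ on if $g_j>\tau$ and off if $g_j<\tau$.

About $Me^{-L\tau^2/V(r)}$ false columns have field above $\tau$. When $V(r)>\tau^2$ they far outnumber the true columns, and they enter until $V(r)$ drops to $\tau^2$.

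\begin{Lemma}\label{lem:flood}
For every $\eps>0$ there is $c>0$ such that w.h.p.\ at most $Me^{-cL}$ of the first $Me^{cL}$ steps start from a state with $V(r)\ge\tau^2+\eps$.
\end{Lemma}

Say that a false column is \emph{born} when it is first turned on. If $v>\tau^2$, the dynamics opens with a burst of births, which ends before most true columns have been visited. The burst acts as a lossy compressor of $y$, much like the successive cancellation encoder of~\cite{VST}. Once mass $u$ has been born, $V(r)$ will be close to $W(u)$, and the field of a true column close to $\chi(u)$, where
\[
W(u)=v-\beta u,\qquad \chi(u)=\Big(\frac{W(u)}{v}\Big)^{\tau/\beta},\qquad 0\le u\le\Phi:=\frac{v-\tau^2}{\beta}.
\]
Since $\beta=2\tau-1$, we have $\chi(\Phi)>\tau$ if and only if $v<\tau^{1/\tau}$. The threshold is the point at which the true columns can no longer enter after the burst.

To make this precise, fix $U\in(0,\Phi)$, and let $N=\lfloor U/\omega\rfloor$ and $u_l=(l-1)\omega$. Consider a list made of $z$, the true columns, $N$ \emph{burst} columns $\hat a_1,\dots,\hat a_N$, and the remaining columns. Let $\bbQ$ be its law when
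\begin{equation}\label{eq:ideal}
\hat r_1=y,\qquad \hat a_l=G_l+\frac{\tau\omega}{W(u_l)}\,\hat r_l,\qquad \hat r_{l+1}=\hat r_l-\hat a_l,
\end{equation}
and the $G_l$, the true columns and the remaining columns are i.i.d.\ $\mathcal N(0,I/n)$, independent of $z$.

\begin{Lemma}\label{lem:burst}
Let $v>\tau^2$, and let $t_0$ be the step of the $N$th birth. W.h.p.\ $t_0=o(M)$, and $x^{(t_0)}$ differs in $o(k)$ coordinates from the indicator $x_*$ of the first $N$ born columns. Take these, in order of birth, as the burst columns, and order the others by index. The resulting list agrees w.h.p.\ with a random list whose law $\bbP$ satisfies $\mathrm{KL}(\bbP\|\bbQ)=o(n)$.
\end{Lemma}

Part (b) of Theorem~\ref{thm:main} follows by showing that the burst columns stay on. For part (a) we must show that they leave, and that their departure does not trigger a second burst. Define $\rho=-\chi'=\tau\chi/W$, and the symmetric kernel $J(u,u')=\delta\rho(u')/\chi(u)$ for $u\le u'$. Suppose that a fraction $p$ of the true columns is on, and a fraction $m(u)$ of the burst columns born at mass $u$ is off. Then the true fields will be close to $g$, and the burst fields close to $\tau+\Delta(u)$, where
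\begin{equation}\label{eq:fields}
g=\chi(\Phi)+\int_0^\Phi\!\rho m\,du,\qquad
\Delta(u)=\Delta_0(u)-p\mu\rho(u)-\int_0^\Phi\! J(u,u')m(u')\,du',
\end{equation}
and $\Delta_0(u)=\delta(1-\chi(\Phi)/\chi(u))$. The next lemma is deterministic. Time is measured in sweeps.

\begin{Lemma}\label{lem:fluid}
Let $\tau^2<v<\tau^{1/\tau}$ and $p=1-e^{-t}$. On a bounded time interval, suppose that $m(u,0)=0$ and $\partial_tm=\zeta-m$, where $\zeta(u,t)\in[0,1]$ equals $1$ when $\Delta<0$ and $0$ when $\Delta>0$. Suppose also that $V(0)=\tau^2$ and
\begin{equation}\label{eq:Vdot}
\dot V=-\mu\dot p\,(2g-1)+\int_0^\Phi(\beta+2\Delta)\,\partial_tm\,du .
\end{equation}
Then $V(t)\le\tau^2-2\mu p\,(\chi(\Phi)-\tau)$ and $1-m(u,t)\le(\tau/\beta)e^{-t}$.
\end{Lemma}

\subsection{LDPC sensing matrices}

In Gallager's ensemble $\mathrm{LDPC}(\nu,s;M,n)$, the rows form $\nu$ independent layers. Each layer is the $0/1$ incidence matrix of a uniformly random partition of the $M$ columns into parts of size $s$. Here $E_m=\nu$.

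\begin{Theorem}\label{thm:ldpc}
Let $A\sim\mathrm{LDPC}(\nu,s;M,n)$ with $\ln^2M\ll\nu\ll\min\{k/\ln M,\ M/k\}$, and assume \eqref{eq:regime}. If $b+2\mu<1$, then $\dH(x^{(T)},x)=o(k)$ for every $T$ with $M\ll T\le M^2$.
\end{Theorem}

The mechanism is different. A nonnegative matrix also measures the weight of $x$, an effect known to help convex decoders~\cite{SH,FK}. Here it pins the weight of the state near $k$. The dynamics first accepts about $k$ columns indiscriminately. These double the interference, but they do not absorb the signal as a burst does. They are then exchanged for true columns.

\section{Consequences for unsourced random access}\label{sec:ura}

Fixing $b>0$ fixes the energy per bit, $E_b/N_0\sim L/(b\log_2M)$. The number of users supported is $\mu n/(2L)$, and AMP needs $n_{\rm AMP}=2kL/(1-b)$ channel uses. Three conclusions follow.

\begin{enumerate}
\item \textbf{Posterior sampling loses to AMP.} For Gaussian $A$ and $\ts=\sigma$, the threshold is
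\[
n_{\rm Glauber}=\frac{2k\ln(M/k)}{\big(\frac{1+b}{2}\big)^{2/(1+b)}-b}.
\]
Since $\tau^{1/\tau}<\tau$, we have $n_{\rm Glauber}>2n_{\rm AMP}$ for all $b\in(0,1)$. The ratio tends to $4$ as $b\to0$, and to $2$ as $b\to1$.
\item \textbf{Sparse matrices beat Gaussian ones.} Let $\ts=\sigma$, and let $n$ lie strictly between $2n_{\rm AMP}$ and $n_{\rm Glauber}$ to leading order. In $\Theta(M\log M)$ steps the decoder finds almost every user with an LDPC matrix, and almost none with a Gaussian matrix.
\item \textbf{Annealing closes the gap.} As $\beta\uparrow1$ we have $\tau^{1/\tau}\uparrow1$. So for Gaussian $A$ and any load below the AMP threshold, some fixed temperature succeeds, in any diverging number of sweeps up to $M$.
\end{enumerate}

\begin{table}[h]\centering
\begin{tabular}{lccccc}\toprule
Noise level $b$ & $0^+$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\\midrule
Gaussian, posterior dynamics (exact) & 0.250 & 0.237 & 0.221 & 0.181 & 0.108\\
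LDPC, posterior dynamics (achievable) & 0.500 & 0.450 & 0.375 & 0.250 & 0.125\\
Gaussian, $\beta\uparrow1$ (exact), and AMP & 1.000 & 0.900 & 0.750 & 0.500 & 0.250\\\bottomrule
\end{tabular}
\caption{The supported load $\mu$, computed from Theorems~\ref{thm:main} and~\ref{thm:ldpc}.}
\end{table}

\section{Conclusion and additional discussion}\label{sec:conc}

We have found the exact threshold of Glauber dynamics with Gaussian matrices, and shown that LDPC matrices and annealing each improve on it. Some questions remain.

\textbf{Longer runs.} Theorem~\ref{thm:main}(b) covers $M(M/k)^c$ steps. We do not know whether a larger polynomial running time moves the threshold.

\textbf{A converse for LDPC matrices.} Theorem~\ref{thm:ldpc} is one-sided. We expect $b+2\mu=1$ to be the exact threshold for nearly linear time, but have not proved this.

\textbf{Short blocks.} Our results need $L\to\infty$, and Theorem~\ref{thm:ldpc} needs $\nu\gg\ln^2M$. They should not be read as numerical predictions for the experiments of~\cite{RO}, where $L<6$ and $\nu=16$.

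\appendix
\section{Omitted proofs}

We condition on $x$, whose weight is $K=(1+o(1))k$. Constants $c,C>0$ may depend on $\mu,b,\beta$ and on parameters already fixed. We often use that $k=o(n)$, $n=o(M)$ and $\ln\binom{M}{\eps k}=(\eps\mu/2+o(1))n$. The matrix is Gaussian until Section~\ref{app:ldpc}.

\subsection{Preliminaries}

Let $\varphi(t)=1/(1+e^{-t})$. A visit leaves $j$ on with probability $\varphi((g_j-\tau_j)/\ts^2)$, where $\tau_j=\|a_j\|^2/2-\ts^2\lambda$.

\paragraph{Singular values.} For $d\le n$, the singular values of an $n\times d$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries lie within $\sqrt{d/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$~\cite[Theorem II.13]{DSz}. By union bounds, the following hold w.h.p.
\begin{itemize}
\item[(R1)] Uniformly in $j$, $\|a_j\|^2=1+o(1)$, and so $\tau_j=\tau+o(1)$.
\item[(R2)] For each $C$, $\|A_S\|=O(1)$ for all column sets with $|S|\le Ck$.
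\item[(R3)] For each $\kappa>0$ there is $\eps_0>0$ such that $\|A_S^\top A_S-I\|\le\kappa$ whenever $|S|\le2\eps_0k$.
\end{itemize}

\paragraph{A fresh column.} Let $\gamma=\mathcal N(0,I/n)$, and put
\[
\alpha_r(a)=\varphi\big((a\cdot r-\|a\|^2/2)/\ts^2+\lambda\big),\qquad \pi(r)=\int\alpha_r\,d\gamma .
\]
Fix $\eps_*>0$ with $\tau^2-\eps_*>\tau\beta$. Uniformly over $V=V(r)\le v+1$, for large $M$:
\begin{itemize}
\item[(P1)] $\pi(r)\le e^{-cL}$.
\item[(P2)] If $V\le\tau^2-\eps$, then $\int(1+|a\cdot r|+\|a\|^2)\alpha_r\,d\gamma\le e^{-(1+\eps)L}$.
\item[(P3)] If $V\ge\tau^2-\eps_*$, then $\pi(r)=e^{-L\tau^2/V+o(L)}$. Under $\alpha_r\gamma/\pi(r)$, we have $a\cdot r\to\tau$ and $\|a\|^2\to1$ in mean square.
\end{itemize}
Indeed, a constant deviation of $\|a\|^2$ has probability $e^{-\Omega(n)}$, and $n\gg L$. Also $a\cdot r\sim\mathcal N(0,V/2L)$. Since $\varphi(t)\le e^{\kappa t}$ for $\kappa\in[0,1]$, we get
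\begin{equation}\label{eq:tilt}
\pi(r)\le\exp\{L(t^2V-2t\tau)+o(L)\},\qquad 0\le t<1/\beta .
\end{equation}
Small $t$ gives (P1). The choice $t=1/\tau$ gives (P2), where the extra weight costs only a constant factor. For (P3), the density of $a\cdot r$ at $g$, weighted by $\alpha_r$, has exponent $-L[g^2/V+2(\tau-g)_+/\beta]$. When $V>\tau\beta$ its unique maximum is at $g=\tau$, and Laplace's method applies.

\paragraph{The law of a birth.} Let $\mathcal F_t$ record $z$, the true columns, the indices and states up to step $t$, and the columns born so far. Given $\mathcal F_t$, the unborn false columns are independent. Column $j$ has density $D_j\propto\prod(1-\alpha_{r'})$ with respect to $\gamma$, where $r'$ runs over the residuals at its earlier visits.

In $O(M)$ steps, w.h.p.\ no index is visited more than $\ln M$ times, and a constant fraction of the indices is never visited. Whenever we use what follows, we stop the process if either property fails or if $V(r)>v+1$. Until then, (P1) and $L\gg\ln\ln M$ give
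\begin{equation}\label{eq:D}
D_j\le\exp\Big\{2\sum\pi(r')\Big\}\le2 .
\end{equation}
Averaging over the next index,
\begin{equation}\label{eq:birth}
\Pr(\text{step $t+1$ is a birth, with column in }da\mid\mathcal F_t)=\bar D(a)\,\alpha_r(a)\,\gamma(da),\qquad c\le\bar D\le2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:flood}}

Fix a state of weight at most $n$. At least $M/2$ false columns are off, and they are independent of its residual. If $V(r)\ge\tau^2+\eps$ and $c_1>0$ is small, each has field above $\tau+c_1$ with probability at least $4e^{-(1-c_1)L}$. So at least $ke^{c_1L}$ of them do, except with probability $\exp(-ke^{c_1L}/4)$. There are $e^{O(kL^2)}$ such states, so w.h.p.\ this holds for all of them. Fix $(A,z)$ with this property, (R1) and $V(y)\le v+1$.

By reversibility, $\Pr(x^{(t)}=\hx)\le\Pi(\hx)/\Pi(0)\le\exp(Cn+\lambda\|\hx\|_1)$. Hence $x^{(t)}$ has weight $n$ with probability at most $e^{Cn}(3k/n)^n\le e^{-n}$. So w.h.p.\ the weight stays below $n$ for $M^2$ steps, and we stop the chain if it reaches $n$.

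In $T$ steps the expected number of removals is at most $Tn/M$, so that of insertions is at most $n(1+T/M)$. A step with $V(r)\ge\tau^2+\eps$ is an insertion with probability at least $ke^{c_1L}/(2M)$. The expected number of such steps is therefore $O(Le^{-c_1L}(M+T))$. Take $c=c_1/4$ and apply Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:burst}}

Let $\hat r$ be $y$ minus the sum of the columns born so far, and let $u$ be their mass. Let $\eta_M\to0$ slowly. In addition to the stopping rules above, we \emph{abort} if one of the following occurs by the $N$th birth:
\[
t>M/L,\qquad \|r-\hat r\|^2>k/\sqrt L,\qquad |V(\hat r)-W(u)|>\eta_M .
\]
Before an abort, $V(r)\ge W(U)-o(1)$, and $W(U)>\tau^2$. So Lemma~\ref{lem:flood} rules out the first cause w.h.p. The expected number of visits to true or already born columns is $O(k/L)$. Together with (R2), this rules out the second cause and gives the claim about $x^{(t_0)}$.

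Under $\alpha_r\gamma/\pi(r)$, the part of $a$ orthogonal to $r$ is isotropic. As $\|r-\hat r\|=o(\|r\|)$, (P3) and \eqref{eq:birth} show that a born column satisfies
\begin{equation}\label{eq:inc}
\E|a\cdot\hat r-\tau|+\E\big|\|a\|^2-1\big|=o(1),
\end{equation}
conditionally on the past, and at a rate that does not depend on $\eta_M$. Each birth thus changes $V(\hat r)$ by $\omega(\|a\|^2-2a\cdot\hat r)=-\beta\omega+o(\omega)$, with the error measured in $L^1$. There are $O(1/\omega)$ births. This rules out the third cause if $\eta_M$ decays slowly enough.

On an abort, complete the list using \eqref{eq:ideal} and fresh remaining columns. Let $\bbP$ be the law of the result. We use the chain rule for $\mathrm{KL}$. By convexity, we may condition each item on the whole history that precedes it.

The reference law of $\hat a_l$ is $\mathcal N(w,I/n)$, with $w=\tau\omega\hat r_l/W$ and $W=W(u_l)$. By \eqref{eq:birth}, the actual law has density at most $C/\pi(r)$ with respect to $\gamma$. Since $n\omega=2L$, (P3) and \eqref{eq:inc} bound the divergence by
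\[
\ln\frac{C}{\pi(r)}-n\,\E[a\cdot w]+\frac n2\|w\|^2=\frac{L\tau^2}{W}-\frac{2L\tau^2}{W}+\frac{L\tau^2}{W}+o(L)=o(L).
\]
So the burst columns contribute $o(kL)$. By \eqref{eq:D}, the remaining columns contribute at most $2\E\sum_t\pi(r_t)$, summed over the steps up to $t_0$ or the abort. By \eqref{eq:birth}, this is at most a constant times the expected number of births, which is $O(k)$. \qed

\paragraph{Consequences.} For every event $E$, we have $\bbP(E)\ln(1/\bbQ(E))\le\mathrm{KL}(\bbP\|\bbQ)+\ln2$. So events of $\bbQ$-probability $e^{-\Omega(n)}$ have actual probability $o(1)$. These events may also involve the update randomness after $t_0$, which is independent of the list.

Call the true and burst columns \emph{old}, and put $r_*=y-Ax_*$. Under $\bbQ$, the old columns and $r_*$ form a matrix with i.i.d.\ centered Gaussian rows. By \eqref{eq:ideal}, $\hat r_{l+1}=(1-\tau\omega/W(u_l))\hat r_l-G_l$. This gives $\omega\E\|\hat r_l\|^2=W(u_l)+o(1)$ and $\E[\hat a_l\cdot\hat r_{l+1}]=-\delta+o(1)$. Also $\prod_{j<l}(1-\tau\omega/W(u_j))=\chi(u_l)+o(1)$. Hence, for true $i$ and for $j\ne l$,
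\begin{equation}\label{eq:cov}
\begin{aligned}
\E[a_i\cdot r_*]&=\chi(U)+o(1), & \E[\hat a_l\cdot r_*]&=-\delta\chi(U)/\chi(u_l)+o(1),\\
\E[a_i\cdot\hat a_l]&=\omega\rho(u_l)+o(\omega), & \E[\hat a_j\cdot\hat a_l]&=-\omega J(u_j,u_l)+o(\omega).
\end{aligned}
\end{equation}
Distinct true columns are uncorrelated, and every old column has $\E\|a\|^2=1+O(\omega)$.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Here $v>\tau^{1/\tau}>\tau^2$ and $\chi(\Phi)<\tau$. Choose $U<\Phi$ with $\chi(U)<\tau$, and write $W(U)=\tau^2+2\eps_1$. Call a step \emph{cool} if it starts with $V(r)<\tau^2+\eps_1$. Let $T=Me^{cL}$ and $R=e^{2cL}$, where $c$ is at most the constant of Lemma~\ref{lem:flood} for $\eps_1$, and is fixed below. From step $t_0$ on, an old column is \emph{disturbed} once its coordinate has differed from that of $x_*$.

Fix small $0<\eta<\eps$, and let $N'=\lfloor\eps k\rfloor$. The update randomness after $t_0$ defines a trajectory from every starting state. Let $\mathcal B$ be the event that both of the following hold.
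\begin{itemize}
\item $V(r_*)\le\tau^2+3\eps_1$, and no index is visited more than $R$ times in the next $T$ steps.
\item From some state within distance $\eta k$ of $x_*$, at least $N'$ columns are disturbed within $T$ steps. Moreover, at least half of the first $N'$ of them become disturbed at cool steps.
\end{itemize}
For the actual chain, the first condition holds w.h.p., and $x^{(t_0)}$ is within $o(k)$ of $x_*$. By Lemma~\ref{lem:flood}, only $o(k)$ visits to old columns up to step $T$ occur at steps that are not cool. Only $o(k)$ true columns are visited before $t_0$. It therefore suffices to prove that $\bbQ(\mathcal B)=e^{-\Omega(n)}$ for all small $\eps$, with $c$ independent of $\eps$.

Fix the starting state, the set $B$ of the first $N'$ disturbed columns, and the subset $B'$ of those disturbed at cool steps. There are $\exp\{(\eta\mu/2+o(1))n\}$ choices. Modify the chain so that it skips all visits to old columns outside $B$. Let it also skip visits to undisturbed columns of $B'$ at steps that are not cool. If our choices witness $\mathcal B$, this does not change the trajectory until all of $B$ is disturbed. Since $r=r_*-A(\hx-x_*)$, the modified chain depends on $z$ and the old columns only through $r_*$ and $(a_j)_{j\in B}$.

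Let $h_j=\E[a_j\cdot r_*]$ and $V_*=\E V(r_*)=W(U)+o(1)$. Under $\bbQ$, Gaussian regression gives
\[
a_j=h_j\,\omega r_*/V_*+\xi_j,\qquad j\in B,
\]
where the matrix $(\xi_j)$ is independent of $r_*$ and has i.i.d.\ $\mathcal N(0,\Sigma/n)$ rows. By \eqref{eq:cov}, every entry of $\Sigma-I$ is $O(\omega)$, so $\|\Sigma-I\|_F=O(\eps)$. Let $\bbQ_0$ be the law obtained by replacing $\Sigma$ with $I$. The second moment of $d\bbQ/d\bbQ_0$ on these variables is $\det(I-(\Sigma-I)^2)^{-n/2}$. By Cauchy--Schwarz, every event $E$ of the modified chain satisfies
\begin{equation}\label{eq:Q0}
\bbQ(E)\le e^{C\eps^2n}\,\bbQ_0(E)^{1/2}.
\end{equation}

Work under $\bbQ_0$. Condition on $r_*$ and the visited indices, subject to the first condition in $\mathcal B$. Condition also on the columns in $B\setminus B'$ and on those that are not old. For a fixed $r$ with $V(r)<\tau^2+\eps_1$, and for $j\in B'$,
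\[
a_j\cdot r\sim\mathcal N\Big(h_j\theta,\frac{V(r)}{2L}\Big),\qquad
\theta=\frac{\omega\,r\cdot r_*}{V_*},\qquad
|\theta|\le\frac{\sqrt{(\tau^2+\eps_1)(\tau^2+3\eps_1)}}{\tau^2+2\eps_1}+o(1)\le1-c_0 .
\]
An undisturbed true column thus has mean field at most $\chi(U)+o(1)$, which is below $\tau$. An undisturbed burst column has $|h_j|\le\delta+o(1)$. Its mean field is at least $1-\delta(1-c_0)-o(1)=\tau+\delta c_0-o(1)$. In both cases a visit changes the coordinate with probability at most $e^{-c_2L}$, where $c_2>0$ does not depend on $\eps$. We take $c\le c_2/5$.

Now reveal each column of $B'$ when it becomes disturbed. Given the history, the undisturbed columns are independent. Each is conditioned on surviving at most $R$ cool visits at known residuals, an event of probability at least $1-Re^{-c_2L}\ge1/2$. So every visit disturbs its column with conditional probability at most $2e^{-c_2L}$. Summing over the visit at which each column is disturbed, all of $B'$ is disturbed with probability at most
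\[
(2Re^{-c_2L})^{|B'|}\le e^{-c_2LN'/4}.
\]
As $LN'=(\eps\mu/2+o(1))n$, \eqref{eq:Q0} and the union bound give
\[
\bbQ(\mathcal B)\le\exp\big\{\big(\eta\mu/2+C\eps^2-c_2\eps\mu/16+o(1)\big)n\big\}.
\]
This is $e^{-\Omega(n)}$ when $\eta\le c_2\eps/16$ and $\eps$ is small. \qed

\subsection{Proof of Lemma~\ref{lem:fluid}}

Since $\tau>\beta$, the function $\chi$ is convex. Hence $\rho\ge\rho(\Phi)=\chi(\Phi)/\tau>1$, and $\Phi<1-\chi(\Phi)<\delta<1/2$. Also $\rho\le\chi/\tau$. As $b\le\beta$ and $\tau^2-\beta=\delta^2$,
\begin{equation}\label{eq:mu}
\mu\ge v-\beta=\delta^2+(1-2\delta)\Phi\ge\Phi-\Phi^2\ge\tau\Phi .
\end{equation}

\paragraph{The margins decrease.} Let $c>0$ be a lower bound for $\mu e^{-t}$ on the time interval. Let $t_*$ be the largest time up to which $\partial_t\Delta\le-c/2$ for all $u$. Up to $t_*$, $m$ vanishes until $\Delta$ reaches zero, and $m\le2|\Delta|/c$ afterwards. On $[t_*,t_*+h]$ we can have $\partial_tm<0$ only where $\Delta\ge0$. There $m=O(h)$, because $m$ and $\Delta$ are Lipschitz in $t$. So $\partial_tm\ge-O(h)$ everywhere, and $\partial_t\Delta\le-c+O(h)$. Thus $t_*$ is the end of the interval.

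Let $p_u$ be the value of $p$ at which $\Delta(u)$ reaches zero, if it does. Before that $m(u)=0$, and after it
\begin{equation}\label{eq:m}
m(u)=\frac{p-p_u}{1-p_u}=p-(1-p)\frac{p_u}{1-p_u},\qquad \Delta(u)\le-\mu\rho(u)(p-p_u).
\end{equation}
Put $\xi=1-u/\Phi$. Convexity gives $\chi(u)-\chi(\Phi)\le\rho(u)\Phi\xi$, and we have $\chi(u)\ge1-u/\tau\ge\xi$. So $\Delta(u)$ reaches zero no later than when
\[
p=\frac{\Delta_0(u)}{\mu\rho(u)}\le\frac{\delta\Phi}{\mu}\le\frac\delta\tau .
\]
Hence $1-p_u\ge\beta/\tau$, and the second claim follows.

\paragraph{The residual.} Insert \eqref{eq:fields} and \eqref{eq:m} into \eqref{eq:Vdot}. The terms containing $\rho$ are at most the time derivative of $-2\mu\int\rho\,m\,(p-p_u)\,du$. Now use $\rho\ge1$, $p-p_u\ge\beta m/\tau$ and \eqref{eq:mu}. This gives
\[
V\le\tau^2-2\mu p(\chi(\Phi)-\tau)+\beta Z,\qquad Z=\int_0^\Phi(m-2\Phi m^2)\,du-\mu p .
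\]
It remains to show that $Z\le0$. If $\mu\ge\Phi$, this follows from $m\le p$. Otherwise put $f=1-\mu/\Phi$, so that $0<f\le\Phi<\delta$ by \eqref{eq:mu}. Let $\bar m$ be the average of $m$ over $[0,\Phi]$. By Jensen's inequality,
\begin{equation}\label{eq:Z}
Z/\Phi\le\bar m-2f\bar m^2-(1-f)p .
\end{equation}

We need a lower bound on $p_u$. We have $\int_u^\Phi J(u,u')\,du'=\Delta_0(u)$ and $\int_0^uJ(u,u')\,du'\le\delta\rho(u)u/\chi(u)$. Since $m\le p$, the equation $\Delta(u)=0$ gives
\[
\frac{p_u}{1-p_u}\ge\frac{\delta\,(\chi(u)-\chi(\Phi))}{\rho(u)\,(\mu\chi(u)+\delta u)} .
\]
For $u'>u$ we have $\rho(u')/\rho(u)\ge\chi(u')/\chi(u)\ge1-2(u'-u)$. Integrating gives $(\chi(u)-\chi(\Phi))/\rho(u)\ge\Phi\xi(1-\delta\xi)$. Also $\mu\chi(u)+\delta u\le\Phi(1-\delta\xi+\delta-f)$. Therefore
\[
\frac{p_u}{1-p_u}\ge\frac{\delta\xi(1-\delta\xi)}{1-\delta\xi+\delta-f}\ge f\xi ,
\]
where the last step follows from $(\delta-f)(1-\delta\xi-f)\ge0$. By \eqref{eq:m}, $\bar m\le\int_0^1(p-(1-p)f\xi)_+\,d\xi$.

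If $p\le(1-p)f$, then $\bar m\le p/2\le(1-f)p$, and $Z\le0$. Otherwise $\bar m\le p-(1-p)f/2$, that is, $p\ge\bar m+f(1-\bar m)/(2+f)$. Since $(1-f)/(2+f)\ge1/5$, \eqref{eq:Z} gives
\[
Z/\Phi\le f\Big[\bar m(1-2\bar m)-\frac{1-\bar m}{5}\Big]=-\frac f5\,(10\bar m^2-6\bar m+1)<0 .
\]
This proves the first claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

First let $v>\tau^2$. Under $\bbQ$, the old columns and $\sqrt\omega\,r_*$ form an $n\times O(k)$ matrix with i.i.d.\ Gaussian rows. Its expected Gram matrix has bounded norm. By the singular value bound, the Gram matrix is within any fixed $\eps$ of its expectation in operator norm, except with probability $e^{-\Omega(n)}$. For the actual chain, it is therefore within $o(1)$.

By a diagonal argument, this conclusion and the statements of Lemma~\ref{lem:burst} about $t_0$ and $x^{(t_0)}$ persist for some $U=\Phi-o(1)$. We use this $U$. If $v\le\tau^2$, set $\Phi=N=t_0=0$, and the same conclusions hold. In both cases $\chi(\Phi)>\tau$. With (R1) and (R2) we obtain:
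\begin{itemize}
\item[($*$)] At every state in which only $o(k)$ columns other than old ones are on, the old fields and $V(r)$ can be computed from the expected inner products \eqref{eq:cov}. The errors are $o(\sqrt k)$ in Euclidean norm and $o(1)$, respectively.
\end{itemize}
In Steps 1--3, time $t$ is measured in sweeps after $t_0$, up to a large constant $t_2$.

\paragraph{Step 1: an energy bound.} Let $H=V(r)+\beta\omega\|\hx\|_1$. Run the chain from step $0$, and stop if the born mass exceeds a large constant. A removal changes $H$ by $2\omega(g_j-\tau_j)+o(\omega)$, and an insertion by the negative of this.

Since $\sup_tt\varphi(-t)<\infty$, a visit to a true or born column gives an increment whose positive part has mean $o(\omega)$. The expected number of these visits is $O(k)$. By \eqref{eq:birth} and (P3), a birth at $V\ge\tau^2-\eps_*$ changes $H$ by $o(\omega)$ in $L^1$. By (P2), the other births contribute $o(1)$ in total. So, uniformly in time,
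\begin{equation}\label{eq:energy}
V(r)+\beta\omega\|\hx\|_1\le v+o(1).
\end{equation}
The state thus has mass at most $v/\beta+o(1)$, and the mass removed by time $t$ is at most $vt/\beta+o(1)$. The born mass is at most the sum of these two. So w.h.p.\ the process is never stopped.

\paragraph{Step 2: births cease.} By (P2) and \eqref{eq:birth}, for each $\eps>0$ only $o(k)$ births occur at $V\le\tau^2-\eps$. At any other birth, \eqref{eq:energy} bounds the mass of the state by $\Phi+\eps/\beta+o(1)$. Hence the mass born between $t_0$ and time $t$ is at most $vt/\beta+o(1)$.

For small fixed $t$, every state up to time $t$ is then within mass $O(t)$ of $x_*$. By (R2), the old fields have moved by $O(\sqrt{tk})$ in Euclidean norm. By ($*$), their initial margins over $\tau$ are $\chi(\Phi)-\tau$ and $\Delta_0(u)\ge\delta(\Phi-u)$. So at each of these steps, the old columns with field below $\tau+t^{1/4}$ have mass $O(t^{1/4})$. The visits that leave an old column off thus have total mass $O(t^{5/4})$. Meanwhile, true columns of mass $\mu(1-e^{-t})+o(1)$ are visited.

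It follows that, for some $t_1>0$, the state has mass at least $\Phi+\mu t/2-o(1)$ at all times $t\le t_1$. By \eqref{eq:energy}, $V\le\tau^2-\beta\mu t/2+o(1)$ at these times. So $o(k)$ births occur in $[t,t_1]$ for each fixed $t>0$. Letting $t\to0$, only $o(k)$ births occur in $[0,t_1]$.

\paragraph{Step 3: the fluid limit.} Let $\eps_2=\mu(1-e^{-t_1})(\chi(\Phi)-\tau)$. Stop at $t_2$, or at the first time after $t_1$ with $V\ge\tau^2-\eps_2$. Until then there are $o(k)$ births after $t_0$, so ($*$) applies.

Consider the fraction of true columns that are on, and the measure that gives weight $\omega$ to $u_l$ for each burst column $l$ that is off. These change only at visits. The burst columns in an interval of length $\ell$ receive visits of mass $\ell h+o(1)$ in time $h$. So the paths are tight, jointly with the stopping time. Every subsequential limit consists of a function $p(t)$ and a density $m(u,t)$, both $1$-Lipschitz in $t$ and zero at $t=0$.

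By ($*$), the limiting fields are \eqref{eq:fields}, and they are continuous in $(u,t)$. The martingale parts of the two processes have variance $O(\omega)$. Wherever a limiting field differs from $\tau$, all but $o(k)$ updates follow the sign of the difference. As $g\ge\chi(\Phi)>\tau$, we get $\dot p=1-p$, and $m$ solves the equation in Lemma~\ref{lem:fluid}. The limit of $V(r)$ is a quadratic function of $(p,m)$, whose derivative is \eqref{eq:Vdot}.

Lemma~\ref{lem:fluid} now gives $V\le\tau^2-2\eps_2$ for $t\ge t_1$. When $\Phi=0$, the same bound follows from $V=v-\mu p$. So w.h.p.\ the process reaches $t_2$, and there $\dH(\hx,x)\le Ce^{-t_2}k$, with $C$ independent of $t_2$.

\paragraph{Step 4: local convergence.} Fix a small $\eta>0$, and take $\eps_0$ from (R3) with $\kappa=\eta/5$. Consider a state with $d=\dH(\hx,x)\le\eps_0k$, and write
\[
g_j=x_j\|a_j\|^2+\sigma a_j\cdot z+e_j,\qquad e_j=\sum_{i\ne j}(a_i\cdot a_j)(x_i-\hx_i).
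\]
By (R3), $\sum_{j\in S}e_j^2\le4\kappa^2d$ whenever $|S|\le\eps_0k$. So at most $d/4$ indices have $|e_j|>\eta$.

For any other false $j$, an update returns the wrong value with probability at most $\varphi((\sigma a_j\cdot z+2\eta-\tau)/\ts^2)$. As in \eqref{eq:tilt}, for typical $z$ this has mean at most $\exp\{L(b/\tau^2-2+4\eta/\tau+o(1))\}$. That is $o(k/M)$ for small $\eta$, because $b\le\beta<\tau^2$. For any other true $j$ the bound is $\varphi((|\sigma a_j\cdot z|+2\eta-\delta)/\ts^2)$, whose mean is $o(1)$. These bounds do not depend on the state. So w.h.p., for all such states, the error probabilities sum to at most $d/4+o(k)$.

Thus $d$ increases with probability at most $(d/4+o(k))/M$, and decreases with probability at least $(3d/4-o(k))/M$. Choose $t_2$ so that Step 3 ends with $d\le\eps_0k/2$. By gambler's ruin, $d$ exceeds $\eps_0k$ within $M^2$ steps with probability at most $M^2e^{-ck}=o(1)$. Until then, its mean contracts at rate $3/4$ per sweep, down to $o(k)$. \qed

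\subsection{Proof of Theorem~\ref{thm:ldpc}}\label{app:ldpc}

Let $q=n/\nu$ be the number of rows in a layer, and let $D=\nu/(2L)$. Then $k/q=(\mu+o(1))D$, $\sigma^2=(b+o(1))D$, $D\gg\ln M$ and $1\ll q\ll k$. Put $G_{ij}=a_i\cdot a_j/\nu-1/q$. A visit leaves $j$ on with probability $\varphi((g_j-\theta+o(1))\nu/\ts^2)$, where now
\[
g_j=x_j+\sum_{i\ne j}G_{ij}(x_i-\hx_i)+\frac{\sigma a_j\cdot z}{\nu},\qquad \theta=\tau+\frac{\|\hx\|_1-K}{q}.
\]
Note that $\nu/\ts^2\ge2L$ for large $M$.

Condition on the indices of the first $k$ steps. Let $I$ be the set of false ones among them, so that $|I|=(1+o(1))k$. Let $H$ be the union of $I$ with the true indices. For a state $\hx$, let $X$ be the set of columns outside $H$ that are on. Write $g_j=g_j^0+e_j$, with $e_j=-\sum_{i\in X\setminus\{j\}}G_{ij}$. Fix $(1+b+2\mu)/2<\theta_1<\theta_2<1$.

\begin{Lemma}\label{lem:static}
There is $\eps_0>0$ such that w.h.p.\ the following hold uniformly over states with $|X|\le\eps_0k$.
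\begin{enumerate}
\item[(i)] $\sum_{j\in H}|g_j^0-x_j|=o(k)$.
\item[(ii)] If $\theta\ge\theta_1$, the on-probabilities of the false columns sum to at most $|X|/4+o(k)$.
\item[(iii)] If $\theta\le\theta_2$, the off-probabilities of the true columns sum to at most $|X|/4+o(k)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use two comparisons. First, the joint law of $m=O(k)$ columns is at most $(1-m/M)^{-m\nu}=e^{o(k)}$ times the law in which each column independently picks one uniform row per layer. Second, in that model the row counts of a set of $O(k)$ columns are independent Poisson variables, conditioned on their sum in each layer. Dropping the conditioning costs a factor $k^{O(\nu)}=e^{o(k)}$. Both factors are negligible in all bounds below.

\emph{A moment bound.} For $\xi\in\{0,\pm1\}^H$ and $\xi_0\in\{0,1\}$, let
\[
w=\sum_{i\in H}\xi_i(a_i-\mathbf 1/q)+\xi_0\sigma z,\qquad V_\xi=\mu\|\xi\|^2/k+\xi_0b .
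\]
Fix $t\in\mathbb R$ and $\eta>0$. We claim that w.h.p.\ every such $w$ satisfies
\begin{equation}\label{eq:mgf}
\E_a\,e^{2Lt\,a\cdot w/\nu}\le\exp\Big\{\frac{2LD}{n}\sum_{f=1}^n(e^{tw_f/D}-1)\Big\}\le e^{L(t^2V_\xi+\eta)},
\end{equation}
where $a$ is an independent column. The first inequality is $1+y\le e^y$, applied in each layer.

For the second, w.h.p.\ every row meets at most $3k/q$ columns of $H$, and $\|\sigma z\|_\infty\le D$. Then $\|w\|_\infty\le CD$. Also $n^{-1}\sum_fw_f=\xi_0n^{-1}\sum_f\sigma z_f=o(1)$. It remains to average
\[
Y_f=D\,(e^{tw_f/D}-1-tw_f/D)\,\mathbf 1\{|w_f|\le CD\}.
\]
In the Poisson model the $w_f$ are i.i.d.\ with variance $(V_\xi+o(1))D$. They have sub-Gaussian tails at scale $\sqrt D$ in the range $|w_f|\le CD$, where $Y_f=O(w_f^2/D)$. So the $Y_f$ are uniformly subexponential, with mean $t^2V_\xi/2+o(1)$. Bernstein's inequality gives failure probability $e^{-\Omega(n)}$, and there are only $e^{O(k)}$ choices of $w$. Below, each tail event is intersected with the event that \eqref{eq:mgf} holds for the vector in question.

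\emph{Columns in $H$.} Let $S\subset H$ be disjoint from the support of $\xi$. Apply \eqref{eq:mgf} with small $\pm t$ and $\eta=t^2$. It shows that $|\sum_{j\in S}a_j\cdot w/\nu|>\eps k$ has probability $e^{-\Omega(n)}$. A union bound covers all $S$ and $w$. Overlapping sets reduce to disjoint ones through the identity
\begin{equation}\label{eq:decouple}
\sum_{j\in S}\sum_{i\ne j}G_{ij}\xi_i=4\,\E_P\sum_{j\in S\cap P}\ \sum_{i\notin P}G_{ij}\xi_i ,
\end{equation}
where $P$ is a uniformly random set of indices. This proves (i).

\emph{Columns outside $H$.} For $j\notin H$ let $Z_j=\min\{1,e^{2L(g_j^0+2\eta-\theta_1)}\}$. Here $g_j^0=a_j\cdot w/\nu$ with $V_\xi\le b+2\mu+o(1)$. For small $\eta$, \eqref{eq:mgf} with $t=1$ gives $\E Z_j\le e^{-(1+c)L}$ in the independent model. Let $m=\lceil\eps k\rceil$. If $\sum_jZ_j\ge2m$, then the $m$th elementary symmetric polynomial of the $Z_j$ is at least $1$. Its mean is at most $e^{o(k)}\binom Mme^{-(1+c)Lm}=e^{-\Omega(n)}$. So w.h.p.\ $\sum_jZ_j=o(k)$ for all states.

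\emph{The effect of $X$.} Fix $\eta$ as above, small enough that $3\eta<\min\{\theta_1,1-\theta_2\}$. Let $t=96/\eta$, and let $\eps_0$ be small in terms of $t$. Fix $\eps\in(0,\eps_0)$. For $u\in[\eps k,\eps_0k]$ and disjoint sets $S,X$ of size at most $u$, put $\Gamma=\sum_{j\in S,i\in X}G_{ij}$. We claim that w.h.p.\ always $\Gamma\ge-\eta u/32$, and that $\Gamma\le\eta u/32$ if $S$ consists of true columns and $X\cap H=\emptyset$. There are $e^{(2+o(1))uL}$ pairs, so failure probability $e^{-3uL}$ suffices.

For the upper bound, apply \eqref{eq:mgf} with $\xi=\mathbf 1_S$ and $\xi_0=0$. The failure probability is at most $\exp\{-6uL+uL(t^2\mu\eps_0+1)\}$.

For the lower bound, write $\nu\Gamma=\sum_fw_f^Sw_f^X$, where $w^S$ and $w^X$ are the centered row counts. Let $d=u/q$ and $\kappa=td/D=(\mu+o(1))tu/k$. Then $d\to\infty$, and $\kappa$ is small but bounded away from zero. We have $w_f^X\ge-d$, and $e^{-y}-1+y\le\min\{y^2,|y|\}$ for $y\ge-1$. In the Poisson model, integrating over $w_f^S$ therefore gives
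\[
\E\,e^{-tw_f^Sw_f^X/D}\le\E\exp\min\{\kappa^2(w_f^X)^2/d,\ \kappa|w_f^X|\}\le1+C\kappa^2 .
\]
The last step uses $\Pr(|w_f^X|\ge y)\le2\exp(-\min\{y^2/d,y\}/4)$. The failure probability is thus at most $\exp\{-6uL+Cn\kappa^2\}$, and $n\kappa^2=O(t^2\eps_0uL)$. This proves the claim.

Now take $u=\max\{|X|,\lceil\eps k\rceil\}$. By the claim and \eqref{eq:decouple}, at most $u/8$ columns have $e_j>\eta$, and at most $u/8$ true columns have $e_j<-\eta$. Consider the other columns. When $\theta\ge\theta_1$, those outside $H$ have on-probability at most $Z_j$. By (i), those in $H$ contribute $o(k)$ to the sums in (ii) and (iii). Let $\eps\to0$.
\end{proof}

Fix $(A,z)$ satisfying Lemma~\ref{lem:static}.

\paragraph{The first $k$ steps.} Let $\hx^\eps$ be the indicator of the indices visited in the first $(1-\eps)k$ steps. During these steps the state is at most $\hx^\eps$, coordinatewise. Since $A\ge0$, the on-probabilities are at least their values at $\hx^\eps$. At that state $\theta\to-\infty$, and $g_j\ge-1$ for all but $o(k)$ indices of $H$. Only $o(k)$ indices are visited twice. Letting $\eps\to0$, after $k$ steps all but $o(k)$ columns of $I$ are on, and $X=\emptyset$.

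\paragraph{The exchange.} Let $S$ count the true columns that are off, $F$ the false columns that are on, and $F_I=F-|X|$ those that are on in $I$. Then $F-S=q(\theta-\tau)$. Choose a convex function $\psi\ge0$ that vanishes near $-\infty$ and has $\psi''=O(1/q)$. Let its slope rise from $0$ to $1$ over the middle third of $[q(\theta_1-\tau),q(\theta_2-\tau)]$. Define
\[
Y=S+\psi(F-S)=\max\{S,F\}+o(k),\qquad \tilde Y=Y-F_I=\max\{S-F_I,|X|\}+o(k).
\]
Write $\mathcal L$ for $M$ times the expected one-step change, and suppose that $|X|\le\eps_0k$.

Where $\psi'<1$, Lemma~\ref{lem:static} gives $\mathcal LS\le-S+|X|/4+o(k)$. Where $\psi'>0$, it gives $\mathcal LF\le-F+|X|/4+o(k)$. The second-order term in $\psi$ occurs only for $\theta\in[\theta_1,\theta_2]$. There a flip has probability $O(k/M)$, so this term contributes $O(k/q)$. Finally, $(1-\psi')S+\psi'F=Y+O(q)$ and $\mathcal LF_I\ge-F_I$. Hence
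\[
\mathcal LY\le-Y+|X|/4+o(k),\qquad \mathcal L\tilde Y\le-\tfrac34\tilde Y+o(k).
\]
The increments of $\tilde Y$ are bounded. They are nonzero only at visits to $H\cup X$, or at insertions with $\theta\ge\theta_1$, and these have probability $O(k/M)$. So for each small $\eps$ there is $\kappa>0$ such that $e^{\kappa\tilde Y}$ is a supermartingale while $\eps k\le\tilde Y\le2\eps k$.

At step $k$ we have $\tilde Y=o(k)$. It therefore reaches $2\eps k$ within $M^2$ steps with probability $O(M^2e^{-\kappa\eps k})=o(1)$. Thus $|X|=o(k)$ throughout, and the mean of $Y$ contracts at rate $1$ per sweep, down to $o(k)$. Since $\dH(\hx,x)=S+F\le2Y+o(k)$, the theorem follows. \qed

\begin{thebibliography}{99}\small
\bibitem{Pol} Y.~Polyanskiy, ``A perspective on massive random-access,'' \emph{Proc.\ ISIT}, 2017.
\bibitem{FJC} A.~Fengler, P.~Jung and G.~Caire, ``SPARCs for unsourced random access,'' \emph{IEEE Trans.\ Inf.\ Theory}, 2021.
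\bibitem{RXZ} G.~Reeves, J.~Xu and I.~Zadik, ``All-or-nothing phenomena: from single-letter to high dimensions,'' arXiv:1912.13027.
\bibitem{Tak} K.~Takeuchi, ``Generalized approximate message-passing for compressed sensing with sublinear sparsity,'' arXiv:2409.06320.
\bibitem{RO} E.~Romanov and O.~Ordentlich, ``On compressed sensing of binary signals for the unsourced random access channel,'' arXiv:2105.05350.
\bibitem{GZ} D.~Gamarnik and I.~Zadik, ``Sparse high-dimensional linear regression. Estimating squared error and a phase transition,'' \emph{Ann.\ Statist.}, 2022.
\bibitem{YWJ} Y.~Yang, M.~J.~Wainwright and M.~I.~Jordan, ``On the computational complexity of high-dimensional Bayesian variable selection,'' \emph{Ann.\ Statist.}, 2016.
\bibitem{CSZ} Z.~Chen, C.~Sheehan and I.~Zadik, ``On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule,'' arXiv:2408.00746.
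\bibitem{AFUZ} F.~Antenucci, S.~Franz, P.~Urbani and L.~Zdeborov\'a, ``Glassy nature of the hard phase in inference problems,'' arXiv:1805.05857.
\bibitem{SM} S.~Sarao Mannelli, G.~Biroli, C.~Cammarota, F.~Krzakala, P.~Urbani and L.~Zdeborov\'a, ``Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference,'' arXiv:1812.09066.
\bibitem{AR} M.~C.~Angelini and F.~Ricci-Tersenghi, ``Limits and performances of algorithms based on simulated annealing in solving sparse hard inference problems,'' arXiv:2206.04760.
\bibitem{AFF} M.~C.~Angelini, P.~Fachin and S.~de Feo, ``Mismatching as a tool to enhance algorithmic performances of Monte Carlo methods for the planted clique model,'' arXiv:2106.05720.
\bibitem{CMZ} Z.~Chen, E.~Mossel and I.~Zadik, ``Almost-linear planted cliques elude the Metropolis process,'' \emph{Proc.\ SODA}, 2023.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath, ``Algorithmic thresholds for tensor PCA,'' \emph{Ann.\ Probab.}, 2020.
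\bibitem{DS} A.~Das and T.~Schramm, ``Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics,'' arXiv:2610.16705.
\bibitem{VST} R.~Venkataramanan, T.~Sarkar and S.~Tatikonda, ``Lossy compression via sparse linear regression: computationally efficient encoding and decoding,'' \emph{IEEE Trans.\ Inf.\ Theory}, 2014.
\bibitem{SH} M.~Slawski and M.~Hein, ``Sparse recovery by thresholded non-negative least squares,'' \emph{Proc.\ NIPS}, 2011.
\bibitem{FK} A.~Flinth and S.~Keiper, ``Recovery of binary sparse signals with biased measurement matrices,'' arXiv:1801.03381.
\bibitem{DSz} K.~R.~Davidson and S.~J.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\end{thebibliography}
\end{document}
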